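# The Agreement of Minkowski and Fractional Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**—A nearest neighbor search can be run with any Minkowski or fractional norm, and much effort has gone into choosing the exponent. For a given query, the choice matters only if the norms disagree. This paper determines the probability that they all agree, that is, that the same one of $n$ random points is the nearest for every exponent $p>0$. For independent bounded components with a regular distribution, this probability is asymptotic to a constant times a power of the dimension $d$. For two uniform points in the cube, the power is exactly $d^{-3/16}$; for $n$ points, its exponent grows as $(\ln n)/2\pi$. Unbounded components follow other laws. For two points, the probability is $\exp(-(\theta_*+o(1))\sqrt{\ln d})$ with Gaussian or Laplace components, and $(\ln d)^{-3/8+o(1)}$ with Pareto components of any tail index. Some consequences for the choice of a metric are drawn.

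**Index Terms**—Nearest neighbor search, high-dimensional data, fractional distances, persistence exponents.

## 1 Introduction

A retrieval system answers a query with the closest stored element, its nearest neighbor (NN). When the elements have many features, their distances to the query become nearly equal in relative terms [2]. It has therefore been proposed to replace the euclidean norm by a $p$-norm with another exponent, possibly less than one [3].

François, Wertz, and Verleysen [1] showed that every $p$-norm concentrates, and that the least concentrated one depends on the distribution of the data. They recommend learning the exponent. In their relevance feedback scheme, the NN is retrieved under several norms and the user indicates the best answer.

Such a scheme learns nothing from a query on which the norms give the same answer. How likely is it that all $p$-norms do so? How does this depend on the dimension, on the number of points, and on the distribution? These questions do not seem to have been asked. For two points with independent and identically distributed (i.i.d.) components, this paper obtains the following answers.

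| Components | Probability that all $p$-norms agree |
|---|---|
| Uniform | $\sim \text{constant}\cdot d^{-3/16}$ |
| Gaussian or Laplace | $\exp(-(\theta_*+o(1))\sqrt{\ln d})$ |
| Pareto | $(\ln d)^{-3/8+o(1)}$ |

A power law with a convergent prefactor is proved for any fixed number of points and a wide class of bounded distributions.

Section 2 presents the problem and the known results. Section 3 relates it to similarity search. Section 4 states the new results, and Section 5 proves them. Section 6 discusses the choice of the exponent.

## 2 State of the Art

Let $X^{(1)},\dots,X^{(n)}$, $n\ge2$, be independent random vectors of $\mathbb R^d$ whose components are i.i.d. with a continuous distribution $\mathcal F$. As in [1], the query is at the origin; the $X^{(j)}$ may also be read as the differences within $n$ disjoint pairs of data points. Write $S_j(p)=\|X^{(j)}\|_p^p=\sum_i|X_i^{(j)}|^p$. For a set $J$ of exponents, define

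$$\pi_{n,d}(J)=\mathbf P\big[S_1(p)\le S_j(p)\text{ for all }p\in J\text{ and all }j\big],$$

and let $\pi_{n,d}=\pi_{n,d}((0,\infty))$. The probability that all $p$-norms agree on the NN is $n\,\pi_{n,d}$.

Throughout, $C$ and $c$ are positive constants that may change from line to line and do not depend on the dimension.

### 2.1 An Intuitive View of Agreement

Suppose that $\mathcal F$ is uniform on $[0,1]$. By [1], the relative variance of the $p$-norm is asymptotic to $\mathcal K_p/\sqrt d$, with $\mathcal K_p=(2p+1)^{-1/2}$. The same quantity governs the dependence between two norms:

$$\operatorname{Corr}\big(S_1(p),S_1(q)\big)=\frac{\sqrt{(2p+1)(2q+1)}}{p+q+1}=\operatorname{sech}\ln\frac{\mathcal K_p}{\mathcal K_q}.\tag{1}$$

In the variable $\ln(2p+1)$, the normalized sums thus resemble stationary Gaussian processes. The resemblance ends near $p=d$, where a few components dominate each sum. Agreement should therefore require one process to stay below the others for a time close to $\ln d$. This is only a heuristic, since the event is rare and the sums are far from Gaussian for large $p$.

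### 2.2 Comparison of Norms

The results of [1], [2], [3] and their later refinements [4], [5], [6] describe the spread of the distances for a given exponent. Joint limit theorems for finitely many fixed exponents appear in [7]. None of these results controls the ranking of points over all exponents.

The nearest question concerns majorization. Cunden et al. [8] used an analogy with persistence to predict a power law for the probability that two random spectra are comparable. Jain et al. [9] proved that this probability vanishes, and bounded it by $O((d/\ln d)^{-1/16})$ for uniform points of the simplex.

### 2.3 Persistence of Gaussian Processes

For $\beta>0$, let $Y_1,\dots,Y_n$ be independent centered stationary Gaussian processes with covariance $\rho_\beta(t)=\operatorname{sech}^\beta(t/2\beta)$. Set

$$f_n(T)=-\ln\mathbf P\big[Y_1\le Y_j\text{ on }[0,T]\text{ for all }j\big].$$

The variables $Y_j(s)-Y_1(s)$ are nonnegatively correlated, so $f_n$ is subadditive by Slepian's inequality [10]. It is finite for small $T$ by continuity of the paths. Hence

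$$\theta_{n,\beta}=\lim_{T\to\infty}f_n(T)/T=\inf_{T>0}f_n(T)/T<\infty.\tag{2}$$

For $n=2$, this is the *persistence exponent* of $Y_1$, the decay rate of $\mathbf P[Y_1\ge0\text{ on }[0,T]]$. We denote by $\theta_*$ the persistence exponent for the covariance $e^{-t^2/2}$. It is finite and positive [11].

**Theorem 1: Poplavskyi and Schehr [12], FitzGerald et al. [13].** *The persistence exponent for the covariance $\operatorname{sech}(t/2)$ is $\theta_{2,1}=3/16$.*

Dembo et al. [14] introduced the method of transferring such an exponent to non-Gaussian sums by strong approximation, which is followed here. They applied it to random polynomials without real zeros; see [15], [16] for extensions that involve $\rho_\beta$. These results leave a factor $N^{o(1)}$ undetermined, $N$ being the degree. Sharp asymptotics have been obtained for particular Gaussian processes [13], [17].

### 2.4 Probabilistic Tools

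**Theorem 2: Komlós et al. [18].** *For every $N$, one can couple $N$ independent uniform variables $U_i$ with a Brownian bridge $B$ so that, for all $x>0$,*

$$\mathbf P\Big[\sup_v\big|\#\{i:U_i\le v\}-Nv-\sqrt N B(v)\big|>C\ln N+x\Big]\le Ce^{-cx}.$$

**Theorem 3: Boué and Dupuis [19].** *Let $B$ be a standard Brownian motion in a finite-dimensional euclidean space, and let $F$ be bounded and measurable. Then*

$$-\ln\mathrm E\,e^{-F(B_1)}=\inf_u\Big\{\mathrm E\,F\Big(B_1+\int_0^1u_t\,dt\Big)+\tfrac12|||u|||^2\Big\},$$

*where $u$ ranges over the progressively measurable drifts with $|||u|||^2=\mathrm E\int_0^1\|u_t\|^2dt<\infty$.*

We also use a consequence of Dudley's bound and the Borell–TIS inequality [20]. If a centered Gaussian process $Z$ on an interval has standard deviation at most $\eta$ and traces a curve of length at most $L$ in $L^2$, then

$$\mathbf P\Big[\sup|Z|>C\eta\sqrt{\ln(2+L/\eta)}+x\Big]\le2e^{-x^2/2\eta^2}.\tag{3}$$

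## 3 Agreement and Similarity Search

A point is certainly the closer of two if each of its components is smaller in absolute value. This has probability $2^{-d}$. It is enough, however, that the comparison hold after the absolute values have been sorted. By the ballot theorem, this has probability $1/(d+1)$. The results below show that the $p$-norms agree much more often than either form of domination explains.

The events that define $\pi_{n,d}(J)$ are decreasing in the $|X_i^{(1)}|$ and increasing in the other absolute values. Harris's inequality [21] states that such events are positively correlated. Therefore,

$$\pi_{n,d}(J\cup J')\ge\pi_{n,d}(J)\,\pi_{n,d}(J'),\qquad \pi_{n,d}\ge(d+1)^{1-n}.\tag{4}$$

Finally, replacing every $|X_i^{(j)}|$ by a fixed positive power of itself only rescales $p$. It leaves $\pi_{n,d}$ unchanged.

## 4 Further Theoretical Results

This section contains the statements only.

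### 4.1 Bounded Components

We say that $\mathcal F$ has *edge index* $\beta>0$ if $|X_i|\le1$ and, for some $a,\delta>0$:

- the density of $|X_i|$ at $1-t$ is $a\,t^{\beta-1}(1+O(t^\delta))$ as $t\to0$;
- $\mathbf P[|X_i|\le x]=O(x^\delta)$ as $x\to0$.

The uniform distribution has index 1. The difference of two independent uniform variables has index 2.

The main result is a pure power law for such distributions. It rests on two lemmas about Gaussian inequalities.

Let $\xi=(\xi_1,\dots,\xi_n)$ be white noise on $H=L^2(\mathbb R;\mathbb R^n)$. A *constraint* is an inequality $\xi(\phi)\ge b$, with kernel $\phi\in H$ and threshold $b\in\mathbb R$. A *system* $\mathcal S$ is a countable family of constraints, and its *cost* $f(\mathcal S)$ is minus the logarithm of the probability that they all hold. A family that depends continuously on a parameter is identified with a countable dense subfamily.

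The first lemma is a form of the shift inequality of Aurzada and Dereich [22].

**Lemma 1.** *For $h\in H$, let $\mathcal S^h$ be obtained from $\mathcal S$ by adding $\langle\phi,h\rangle$ to each threshold. Then $\sqrt{2f(\mathcal S^h)}\le\sqrt{2f(\mathcal S)}+\|h\|$, and the same holds with the two systems interchanged.*

The second lemma shows that the two ends of a long system hardly interact. Fix $M>0$, and let $w_k(x)=e^{-|x-k|/4}$ and $h_k=(-w_k,0,\dots,0)$. A constraint *lies left of* $k$ if

$$\|\phi\,1_{x>k}/w_k\|\le M\langle\phi,h_k\rangle.$$

It *lies right of* $k$ if the same holds with $1_{x<k}$. No condition is placed on its threshold.

**Lemma 2.** *Let $I$ be an interval of length $L\ge10$. Suppose that, for every $k\in I$, the constraints of $\mathcal L_1,\mathcal L_2$ lie left of $k$, those of $\mathcal R_1,\mathcal R_2$ lie right of $k$, and each constraint of $\mathcal M$ lies left or right of $k$. Put $f_{ab}=f(\mathcal L_a\cup\mathcal M\cup\mathcal R_b)$. Then, with $C$ depending only on $M$,*

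$$f_{12}+f_{21}\le(1+CL^{-3/2})(f_{11}+f_{22}).$$

*By symmetry, if either sum is $O(L)$, the two sums differ by $O(L^{-1/2})$.*

The freedom in the thresholds allows us to condition on the largest components, which admit no Gaussian approximation.

**Theorem 4.** *Let $\mathcal F$ have edge index $\beta$. Fix $n\ge2$ and $J=(p_*,\infty)$ with $p_*\ge0$. There is a constant $K=K(\mathcal F,n,p_*)\in(0,\infty)$ such that*

$$\pi_{n,d}(J)=K\,d^{-\theta_{n,\beta}}\Big(1+O\big((\ln d)^{-1/2}\big)\Big).$$

*In particular, for two uniform points in $[0,1]^d$, $\pi_{2,d}\sim K\,d^{-3/16}$.*

### 4.2 Impact of the Number of Points

Inequality (4) would allow the exponent to grow linearly with $n$. It grows only logarithmically.

**Theorem 5.** *For all $n\ge2$, $\theta_{n,\beta}>0$. As $n\to\infty$,*

$$\theta_{n,\beta}=\frac{\ln n}{\kappa_\beta}+O\big(\sqrt{\ln n}\big),\qquad\kappa_\beta=\int_{\mathbb R}\rho_\beta=\frac{2\beta\sqrt\pi\,\Gamma(\beta/2)}{\Gamma((\beta+1)/2)}.$$

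Here $\kappa_1=2\pi$ and $\kappa_2=8$. Kesten [23] found logarithmic growth in the analogous Brownian pursuit problem. Li and Shao [24] identified the role of the integrated correlation in its fractional Brownian version.

### 4.3 The Boundedness Hypothesis

The power law does not extend to unbounded components.

**Theorem 6.** *Let $\alpha>0$.*

*a) If $\mathcal F$ has a density proportional to $\exp(-|x|^\alpha)$, then $\ln\pi_{2,d}=-(\theta_*+o(1))\sqrt{\ln d}$.*

*b) If $\mathbf P[|X_i|>x]=x^{-\alpha}$ for $x\ge1$, then $\pi_{2,d}=(\ln d)^{-3/8+o(1)}$.*

Neither law depends on $\alpha$. In b), the exponent $3/16$ is counted twice, once on each side of the value $p=\alpha/2$ at which $|X_i|^p$ ceases to have a finite variance.

## 5 Proofs

### 5.1 Proof of Theorem 4

The two lemmas are proved first. The problem is then reduced to a Gaussian system, and two different dimensions are compared.

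#### *5.1.1 Proof of Lemma 1*

The cost of a system is the increasing limit of the costs of its finite subsystems. Both lemmas thus reduce to finite systems.

Let $V\subset H$ be a finite-dimensional subspace containing $h$ and the kernels. The system defines a closed convex set $A\subset V$. With $B$ a Brownian motion in $V$, call a drift *admissible* if $B_1+\int_0^1u_t\,dt\in A$ almost surely. We claim that

$$2f(\mathcal S)=\min\{|||u|||^2:u\text{ admissible}\}.\tag{5}$$

Theorem 3 with $F=\lambda1_{A^c}$ and $\lambda\to\infty$ gives "$\le$".

Conversely, let $f(\mathcal S)<\infty$, and take drifts $u^\lambda$ that are optimal for this $F$ within $1/\lambda$. They satisfy $|||u^\lambda|||^2\le2f(\mathcal S)+2/\lambda$ and miss $A$ with probability $O(1/\lambda)$. By the Cauchy–Schwarz inequality, $\mathrm E\operatorname{dist}(B_1+\int u^\lambda,A)\to0$. This functional of the drift is convex and continuous, so any weak limit point is admissible. This proves (5).

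If $u$ is admissible for $\mathcal S$, then $u+h$ is admissible for $\mathcal S^h$. The lemma follows from the triangle inequality. □

#### *5.1.2 Proof of Lemma 2*

Combining optimal drifts is the method used by Borell [25] and Lehec [26] for Prékopa–Leindler inequalities. Here the drifts are cut and pasted.

Assume that $\Sigma=f_{11}+f_{22}$ is finite. Choose $V$ so that, for every integer $k\in I$, it contains $h_k$ and is stable under multiplication by $1_{x<k}$. Let $u^a$ be optimal in (5) for $\mathcal L_a\cup\mathcal M\cup\mathcal R_a$, and let $z=u^2-u^1$.

**Step 1** (repairing a cut). Define the drift $c^k_t=M\|w_kz_t\|\,h_k$. Every kernel satisfies $\langle\phi,h_k\rangle\ge0$, so adding $c^k$ never breaks a constraint. If a constraint lies on one side of $k$, and $y_t$ is supported on the other side with $|y_t|\le|z_t|$, the Cauchy–Schwarz inequality gives

$$\langle\phi,y_t+c^k_t\rangle\ge0.\tag{6}$$

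Put $[u]_k=|||w_k^{1/2}u|||$ and $a_k=[u^1]_k+[u^2]_k$. Then $[z]_k\le a_k$ and $\sum_ka_k^2\le C\Sigma$. For any drift $v$ with $|v|\le|u^1|+|u^2|$ pointwise,

$$|||c^k|||\le C[z]_k,\qquad\mathrm E\int_0^1|\langle v_t,c^k_t\rangle|\,dt\le Ca_k[z]_k.\tag{7}$$

**Step 2** (the two drifts are close in the middle). Choose integers $k$ and $k'$ in the first and last fifths of $I$ with $a_k^2+a_{k'}^2\le C\Sigma/L$. Let $v^a$ equal $(u^1+u^2)/2$ on $(k,k')$ and $u^a$ elsewhere.

The drift $v^a+c^k+c^{k'}$ is admissible for the same system as $u^a$. For a constraint left of $k$ or right of $k'$, compare it with $u^a$ and use (6). Any other constraint belongs to $\mathcal M$ and lies right of $k$ and left of $k'$. It is satisfied by $(u^1+u^2)/2$, and (6) applies at both cuts.

The parallelogram identity gives

$$|||v^1|||^2+|||v^2|||^2=2\Sigma-\tfrac12|||z1_{(k,k')}|||^2.$$

The optimality of $u^1,u^2$ and (7) therefore imply

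$$|||z1_{(k,k')}|||^2\le C(a_k^2+a_{k'}^2)\le C\Sigma/L.$$

**Step 3** (exchange). Let $l$ range over the integers in the middle fifth of $I$. The function $\sum_lw_l$ is bounded, and is $O(e^{-L/20})$ outside $(k,k')$. Hence $\sum_l[z]_l^2\le C\Sigma/L$. By the Cauchy–Schwarz inequality, some $l$ has $a_l[z]_l\le C\Sigma L^{-3/2}$.

By (6), the drifts

$$u^11_{x<l}+u^21_{x>l}+c^l\qquad\text{and}\qquad u^21_{x<l}+u^11_{x>l}+c^l$$

are admissible for the two mixed systems. By (7), their squared norms add up to at most $2\Sigma+C\Sigma L^{-3/2}$. Formula (5) concludes the proof. □

#### *5.1.3 The Stationary System*

The constraints with *profile* $\chi\ge0$ are

$$\int e^{x/2}\chi(x)\,(\xi_j-\xi_1)(dx)\ge b_j,\qquad j=2,\dots,n.$$

Let $\chi_s(x)=\exp(-e^{(x-s)/\beta})$. The processes $e^{-s/2}\int e^{x/2}\chi_s(x)\,\xi_j(dx)$ have covariance $2^{-\beta}\Gamma(1+\beta)\rho_\beta(s-s')$. Thus the system $\mathcal Y[a,b]$ with profiles $\chi_s$, $a\le s\le b$, and zero thresholds has cost $f_n(b-a)$.

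Two criteria, valid with a fixed $M$, will verify the hypotheses of Lemma 2.

- **(L)** If $\chi=\chi_s$ on $[k-1,\infty)$ with $s\le k$, the constraints lie left of $k$. Indeed, $\chi\ge\chi(k)$ on $[k-1,k]$, while $\chi(x)\le\chi(k)\exp(1-e^{(x-k)/\beta})$ for $x\ge k$.
- **(R)** If $\sup_{x<k}\chi\le C\inf_{[k,k+1]}\chi$, they lie right of $k$, because $\int_{-\infty}^ke^xw_k^{-2}dx=2e^k$. This covers $\chi_s$ for $s\ge k$.

Let $T\ge10$ and $0\le x,y\le T$. Apply Lemma 2 with $\mathcal M=\mathcal Y[0,T]$, left systems $\emptyset$ and $\mathcal Y[-x,0]$, and right systems $\emptyset$ and $\mathcal Y[T,T+y]$. It gives

$$f_n(T+y+x)-f_n(T+y)=f_n(T+x)-f_n(T)+O(T^{-1/2}).$$

Adding the errors along $T,2T,4T,\dots$ extends this to all $y\ge0$. Averaging over $y=0,x,2x,\dots$ and using (2), we obtain

$$f_n(T+x)-f_n(T)=\theta_{n,\beta}\,x+O(T^{-1/2}),\qquad0\le x\le T.\tag{8}$$

#### *5.1.4 Reduction to a Gaussian System*

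Let $G$ and $Q$ be the distribution and quantile functions of $\tau=-\ln|X_i|$. After raising the components to a suitable power and decreasing $\delta$, we have, near zero,

$$G'(t)=\beta t^{\beta-1}(1+O(t^\delta)),\qquad Q(v)=v^{1/\beta}(1+O(v^\delta)),$$

and $1-G(t)=O(e^{-\delta t})$ at infinity. Write $|X_i^{(j)}|^p=\psi_p(U_{ij})$, where $\psi_p=e^{-pQ}$ and the $U_{ij}$ are uniform. Define

$$\Phi_p(v)=\psi_p(v)-\frac1{1-v}\int_v^1\psi_p\ \ge0\qquad(0<v<1),$$

and $\Phi_p(v)=0$ for $v\ge1$. The linear map $\psi\mapsto\Phi$ satisfies $\int_0^1\Phi^2=\operatorname{Var}\psi(U)$ [27]. For a small constant $c_0$,

$$c\min(p,1)\le\Phi_p(v)\le C\min(p,1)\qquad\text{if }v\le c_0\min(1,p^{-\beta}).\tag{9}$$

Indeed, $\tfrac12(\psi_p(v)-\psi_p(\tfrac12))\le\Phi_p(v)\le2\int_0^1(1-\psi_p)$, and in this range $pQ(v)\le1$ and $Q(v)\le Q(\tfrac12)/2$.

Let $D$ be a large integer and let $D\le d\le D^2$. Put

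$$m=D^\varepsilon,\qquad t_0=(m/d)^{1/\beta},\qquad v_0=G(t_0),$$

where $\varepsilon\in(0,1/5)$ is so small that $mt_0^\delta=O(D^{-c})$. A quantity is *negligible* if it is $O(D^{-A})$ for every $A$, and an event is negligible if its probability is.

Call a component *extreme* if $\tau\le t_0$. Let $\omega_j\subset[0,m]$ be the set of values $d\tau^\beta$ of the extreme components of $X^{(j)}$, and let $m_j$ be their number. Parametrize the exponent by $s=\ln d-\beta\ln p$. The extreme components contribute to $S_j(p)$ the amount

$$A_j(s)=\sum_{y\in\omega_j}\exp\big(-(ye^{-s})^{1/\beta}\big).$$

Set $s_0=\ln m-2\beta\ln\ln D$, $s_1=3\ln m$, and $\bar s_d=\ln(d/m)$. Note that $s\ge s_0$ means $pt_0\le\ln^2D$. We introduce:

- the event $\Omega$ that $A_1(s)\le A_j(s)$ for all $j$ and all $s\le s_0$;
- the system $\mathcal A^\omega$ with profiles $\chi_s1_{x>\ln m}$ and thresholds $A_1(s)-A_j(s)$, for $s_0\le s\le s_1$;
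- the system $\mathcal B_d$ with profiles $\Phi_p(e^x/d)$ and zero thresholds, for $p_*<p\le m^{1/\beta}$.

As functions of $\omega=(\omega_1,\dots,\omega_n)$, the first two do not depend on $d$. The third changes with $d$ only by a translation and a positive factor. Let

$$F(\omega,d)=f\big(\mathcal A^\omega\cup\mathcal Y[s_1,\bar s_d]\cup\mathcal B_d\big).$$

**Lemma 3.** *Uniformly for $D\le d\le D^2$, and up to a negligible term,*

$$\pi_{n,d}(J)=(1+O(D^{-c}))\,\mathrm E\big[1_\Omega\,e^{-F(\omega,d)}\big],$$

*where on the right the $\omega_j$ are independent Poisson processes of rate one on $[0,m]$.*

**Step 1** (the largest exponents). For $s\le s_0$, we have $0\le S_j(p)-A_j(s)\le de^{-pt_0}$. Both $\Omega$ and the true event on this range thus lie between $\Omega^-$ and $\Omega^+$, where

$$\Omega^\pm=\{A_j(s)-A_1(s)\ge\mp de^{-pt_0}\text{ for all }j\ge2,\ s\le s_0\}.$$

Outside a negligible event, some component of $X^{(1)}$ has $\tau\le t_0/4$. Fix its index and all other components. Increasing $\tau$ by $\eta=2d\exp(-\frac34\ln^2D)$ within $[0,t_0/4]$ lowers $A_1$ by at least $p\eta e^{-pt_0/4}\ge2de^{-pt_0}$.

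The values $\tau\le t_0/4$ for which $\Omega^+\setminus\Omega^-$ occurs therefore lie in an interval of length $\eta$. Such an interval has probability $O(\eta^{\min(\beta,1)})$. Summing over the $d$ indices shows that $\Omega^+\setminus\Omega^-$ is negligible.

**Step 2** (strong approximation). From now on $s\ge s_0$. Put

$$\sigma(p)=\sqrt d\,\min(p,p^{-\beta/2})\,e^{-pt_0},$$

which equals $e^{s/2-pt_0}$ for $p\ge1$. Call a term *small* if it is $O(D^{-c}\sigma(p))$ uniformly in $p$.

Condition on $\omega$. We may assume that all $m_j\le2m$, since the contrary is negligible. The remaining $U_{ij}$ are uniform on $[v_0,1]$. By Theorem 2, their counting function is

$$(d-m_j)\frac{v-v_0}{1-v_0}+\sqrt d\,B_j(v)+\Delta_j(v),$$

where the $B_j$ are independent Brownian bridges on $[v_0,1]$, and $\sup|\Delta_j|\le C\ln^2D$ outside a negligible event. We have used $\sqrt{(d-m_j)/(1-v_0)}=\sqrt d+O(m/\sqrt d)$.

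Write $B_j(v)=(1-v)\int_{v_0}^v(1-u)^{-1}dW_j(u)$, and extend $dW_j$ to a white noise on $(0,\infty)$. These noises are independent of $\omega$. With $\mu(p)$ the mean of $\psi_p$ on $[v_0,1]$,

$$S_j(p)-d\mu(p)=A_j(s)-m_j\mu(p)+\sqrt d\int_{v_0}^1\Phi_p\,dW_j+p\int_{t_0}^\infty e^{-pt}\Delta_j(G(t))\,dt.$$

The last term is at most $Ce^{-pt_0}\ln^2D$ in absolute value. Outside a negligible event, it is also at most $Cp\ln^4D$. Indeed, $\mathrm E|\Delta_j(v)|\le C\sqrt{d(1-v)}$, so the integral of $|\Delta_j(G(t))|$ over $t>\ln^2D$ has negligible expectation. This term is therefore small.

For $p\ge1$, the bound $G(t)\le Ct^\beta$ gives

$$\mu(p)\le2p\int_{t_0}^\infty e^{-pt}G(t)\,dt\le Ce^{-pt_0}(m+e^s)/d.\tag{10}$$

Hence $m_j\mu(p)$ is small for $p\ge1$, and so is $A_j\le2m$ if in addition $s\ge s_1$. For $p\le1$, the difference $A_j-m_j\mu(p)=O(mp)$ is small. We conclude that

$$S_j(p)-d\mu(p)=A_j(s)1_{s\le s_1}+\sqrt d\int_{v_0}^1\Phi_p\,dW_j+\text{small}.$$

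**Step 3** (change of kernels). Each of the following changes to the integrand has $L^2$ norm $O(D^{-c}\sigma(p)/\sqrt d)$.

1. If $p^\beta\le m$, extend the integral down to zero. By (9), the change has norm at most $C\min(p,1)\sqrt{v_0}$.
2. If $p^\beta\ge m$, replace $\Phi_p$ by $\psi_p$. Their difference is at most $\mu(p)$ on $[v_0,1]$, and (10) applies with $e^s\le d/m$.
3. If $p^\beta\ge m$, next replace $\psi_p1_{[v_0,1]}$ by $e^{-pv^{1/\beta}}1_{v>m/d}$. Both functions are at most $e^{-pt_0}$. Let $v_1=(4p^{-1}\ln^2D)^\beta=O(D^{-c})$. Below $v_1$, the exponentials agree up to a factor $1+O(D^{-c})$, and the lower endpoints differ by $O(D^{-c}v_1)$. Above $v_1$, both functions have norm $O(e^{-2\ln^2D})$.
4. If $s_1\le s\le\bar s_d$, finally extend the integral down to zero. The change has norm at most $\sqrt{m/d}$.

On each of the three ranges of $p$, the total change divided by $\sigma(p)$ is thus a Gaussian process with standard deviation $O(D^{-c})$. Its length in $L^2$ is at most $\exp(C\ln^2D)$, as differentiation in $p$ shows. Near $p=0$, use that $\psi\mapsto\Phi$ annihilates constants and that $|\partial_p((\psi_p-1)/p)|\le Q^2$. By (3), the change is small outside a negligible event.

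Define $\xi_j$ by $\sqrt d\int\chi\,dW_j=\int e^{x/2}\chi(e^x/d)\,\xi_j(dx)$. The inequalities $S_1(p)\le S_j(p)$ for $s\ge s_0$ are now those of $\mathcal S=\mathcal A^\omega\cup\mathcal Y[s_1,\bar s_d]\cup\mathcal B_d$, up to small errors.

**Step 4** (absorption of the errors). Let $h=(-1_{[\ln m,\ln d]},0,\dots,0)$. Every kernel of $\mathcal S$ satisfies

$$\langle\phi,h\rangle\ge c\,\sigma(p)/\ln^2D.$$

For $s<\ln m$, this follows by integrating over $[\ln m,\ln m+\ln^{-2}D]$. For $\ln m\le s\le\bar s_d$, integrate over $[s,s+1]$. For $\mathcal B_d$, use (9) on the unit interval ending at $\ln(c_0d\min(1,p^{-\beta}))$.

Outside a negligible event, the true event for $s\ge s_0$ therefore lies between those of $\mathcal S^{\eta h}$ and $\mathcal S^{-\eta h}$, for some $\eta=O(D^{-c})$. Apply Lemma 1. If $f(\mathcal S)\le\ln^2D$, the three costs differ by $O(D^{-c})$. Otherwise, the three probabilities are negligible. These estimates are uniform in $\omega$.

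**Step 5** (Poisson approximation). At a configuration of $k\le2m$ points, the density of $\omega_j$ with respect to the Poisson process is

$$e^m(1-v_0)^{d-k}\frac{d!}{(d-k)!\,d^k}\big(1+O(t_0^\delta)\big)^k=1+O\big(m^2/d+mt_0^\delta\big).$$

Larger configurations are negligible under both laws. This proves Lemma 3. □

#### *5.1.5 Proof of Theorem 4*

Let $F_0(d)=f(\mathcal Y[0,\bar s_d]\cup\mathcal B_d)$. By (4) and Lemma 3, some $\omega$ has $F(\omega,d)=O(\ln D)$. Removing $\mathcal A^\omega$ does not increase the cost. Adding $\mathcal Y[0,s_1]$ then increases it by at most $f_n(s_1)$, by Slepian's inequality. Hence $F_0(d)=O(\ln D)$.

We apply Lemma 2 twice, with

$$\mathcal M=\mathcal Y[s_1,\bar s_D],\qquad I=[s_1,\ \bar s_D-1+\ln c_0].$$

The length of $I$ is of order $\ln D$. By (L), $\mathcal A^\omega$ lies left of every $k\in I$. By (R) and (9), $\mathcal B_d$ and $\mathcal B_D$ lie right of it. Put $x=\ln(d/D)$.

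First take the left systems $\mathcal Y[0,s_1]$ and $\mathcal Y[-x,s_1]$, and the right systems $\mathcal B_D$ and $\mathcal Y[\bar s_D,\ln D]$. By translation invariance, the four costs are $F_0(D)$, $F_0(d)$, $f_n(\ln D)$, and $f_n(\ln d)$. Together with (8), the lemma gives

$$F_0(d)-F_0(D)=\theta_{n,\beta}\,x+O\big((\ln D)^{-1/2}\big).$$

Next take the left systems $\mathcal A^\omega$ and $\mathcal Y[0,s_1]$, and the right systems $\mathcal B_D$ and $\mathcal Y[\bar s_D,\bar s_d]\cup\mathcal B_d$. We obtain

$$F(\omega,d)-F(\omega,D)=\theta_{n,\beta}\,x+O\big((\ln D)^{-1/2}\big),$$

uniformly over the $\omega$ for which one of these two costs is at most $2n\ln D$.

The other $\omega$ contribute at most $D^{-2n}$ to each expectation in Lemma 3. By (4), this is a fraction $O(D^{-2})$ of the total. Therefore $\gamma_d=\ln\pi_{n,d}(J)+\theta_{n,\beta}\ln d$ satisfies

$$|\gamma_d-\gamma_D|\le C(\ln D)^{-1/2},\qquad D\le d\le D^2.$$

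Adding the errors along $D,D^2,D^4,\dots$ extends this bound to all $d\ge D$. Thus $\gamma_d$ converges to a finite limit $\ln K$ at the stated rate. The value $3/16$ comes from Theorem 1. □

### 5.2 Proof of Theorem 5

By Section 5.1.3, we may write $Y_j(s)=\int g(x-s)\,\xi_j(dx)$ with $g>0$. Then $(\int g)^2=\int\rho_\beta=\kappa_\beta$. Let $f(T,u)=-\ln\mathbf P[Y_1\ge u\text{ on }[0,T]]$. Lemma 1, with $h$ constant on $[-R,T+R]$, gives

$$\Big|\sqrt{2f(T,u)}-\sqrt{2f(T,0)}\Big|\le\frac{|u|\sqrt{T+2R}}{\int_{-R}^Rg}.\tag{11}$$

This holds for any positive kernel $g$ and will be used again in Section 5.3.

**Upper bound.** For $u=\sqrt{2\ln n}+C$, the Borell–TIS inequality gives $\mathbf P[\inf_{[0,1]}Y_j<-u]\le1/n$. By Slepian's inequality, $Y_2,\dots,Y_n$ all stay above $-u$ on $[0,T]$ with probability at least $e^{-\lceil T\rceil}$. Independently, $Y_1$ stays below $-u$ with probability $e^{-f(T,u)}$. Letting $T$ and then $R$ tend to infinity in (11), we get

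$$\theta_{n,\beta}\le1+\tfrac12\Big(u/\sqrt{\kappa_\beta}+\sqrt{2\theta_{2,\beta}}\Big)^2=\frac{\ln n}{\kappa_\beta}+O\big(\sqrt{\ln n}\big).$$

**Lower bound.** Split the $n$ indices into $r$ groups of size at least $k=\lfloor n/r\rfloor$, and let

$$Z=\int_0^T\Big(Y_1(s)-\frac1r\sum_{\text{groups}}\ \min_{j\in\text{group}}Y_j(s)\Big)ds.$$

If $Y_1$ is the lowest process throughout, then $Z\le0$. On the other hand, $\mathrm EZ\ge T\mu_k$, where $\mu_k$ is the expected maximum of $k$ independent standard Gaussian variables.

By the Cauchy–Schwarz and Young inequalities, the integral of each group minimum is $\sqrt{T\kappa_\beta}$-Lipschitz in the noise of that group. Hence $Z$ is Lipschitz with constant $\sqrt{T\kappa_\beta}\,(1+r^{-1/2})$. Gaussian concentration gives

$$\theta_{n,\beta}\ge\frac{\mu_k^2}{2\kappa_\beta(1+r^{-1/2})^2}.$$

The choice $r=1$ proves positivity. For $r=\lceil\ln n\rceil$, we have $\mu_k^2=2\ln n-O(\ln\ln n)$, which gives the required bound. □

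### 5.3 Proof of Theorem 6

Let $n=2$ and $\ell=\ln d$, and fix a small $\varepsilon>0$. In each part, we estimate $\pi_{2,d}(J)$ on a main range $J$ of exponents. This bounds $\pi_{2,d}$ from above. By (4), it then suffices to show that the other exponents cost little, for which we use the following lemma. Put

$$a_i(p)=\frac1p\Big||X_i^{(1)}|^p-|X_i^{(2)}|^p\Big|,\qquad\Lambda(p)=\ln\sum_ia_i(p)^2.$$

**Lemma 4.** *The function $\Lambda$ is smooth and convex on $[0,\infty)$, and $\Lambda'\le2\ln\max_{i,j}|X_i^{(j)}|$. Given the unordered pairs $\{|X_i^{(1)}|,|X_i^{(2)}|\}$, the probability that $S_1\le S_2$ on finitely many intervals $(p_k,q_k]$ is at least*

$$\exp\Big(-C\sum_k\Big(1+\sqrt{(q_k-p_k)(\Lambda'(q_k)-\Lambda'(p_k))}\Big)\Big).$$

**Proof.** Each $a_i(p)$ is the integral of $e^{pt}$ between the logarithms of the two absolute values. Hence $a_i'/a_i$ is increasing and at most the larger logarithm. The unit vector $b=a/\|a\|_2$ satisfies

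$$\Lambda'=2\sum_ib_i^2\,a_i'/a_i,\qquad\Lambda''=4\|b'\|_2^2+2\sum_ib_i^2(a_i'/a_i)'\ge4\|b'\|_2^2.$$

The square root in the statement thus bounds the length of the curve $b$ on $(p_k,q_k]$.

Given the pairs, $S_2-S_1$ has the sign of $\sum_i\epsilon_ib_i(p)$, where the $\epsilon_i$ are independent symmetric signs. Cut the curve into arcs of length at most $1/32$. At the start of an arc, the sum is at least $1/2$ with probability at least $3/32$, by the Paley–Zygmund inequality. Its variation along the arc exceeds $1/2$ with probability at most $2/32$, by Markov's inequality. The sum therefore stays nonnegative on the arc with probability at least $1/32$. These events are increasing in the signs, and Harris's inequality concludes. □

In both parts, $\Lambda'(0)$ converges to a finite constant by the law of large numbers.

**Part a.** After taking the power $\alpha$, the absolute values have the Gamma density $\gamma(y)=y^{\nu-1}e^{-y}/\Gamma(\nu)$, with $\nu=1/\alpha$. Let $N_p^2=\Gamma(2p+\nu)/\Gamma(\nu)$ be their moment of order $2p$. By Stirling's formula, uniformly for $1\le p\le\ell/2$,

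$$\ln(dN_p^2)=2p\ln\ell+\ell\,\varphi(2p/\ell)+o(\ell),\qquad\varphi(z)=1-z+z\ln z.\tag{12}$$

On $(0,1)$, $\varphi$ is decreasing and $0<\varphi(z)\le(1-z)^2$.

*The main range.* Let $J=[\ell^{0.9},p_\varepsilon]$, where $p_\varepsilon=(1-\varepsilon)\ell/2$. We may ignore events of probability $O(e^{-\ell^{0.6}})$. In particular, no component exceeds $y_*=\ell+\ell^{2/3}$, so $y^p$ may be replaced by $\psi_p(y)=\min(y,y_*)^p$. Theorem 2 gives, for a white noise $dW$,

$$\frac{S_2(p)-S_1(p)}{\sqrt{2d}\,N_p}=\frac1{N_p}\int(\psi_p-\mathrm E\psi_p)\sqrt\gamma\,dW+O\Big(\frac{\ell^2y_*^p}{\sqrt d\,N_p}\Big).$$

By (12), the error is $O(e^{-c\ell})$. Removing the truncation and the centering changes the kernel by $O(e^{-c\ell}+p^C2^{-p})$ in $L^2$.

What remains is the unit vector $y^p\sqrt\gamma/N_p$. In the variable $x=\sqrt y$, it is proportional to $x^{s^2}e^{-x^2/2}$, where $s^2=2p+\nu-\frac12$. At $x=s+u$, the logarithm of this function, minus its value at $s$, is at most $-u^2/2$. It equals $-u^2+O(|u|^3/s)$ for $|u|\le s/2$.

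The kernel is therefore within $O(1/s)=O(\ell^{-0.45})$ of $(2/\pi)^{1/4}e^{-(x-s)^2}$ in $L^2$. The latter defines a stationary process $Y(s)$ with covariance $e^{-t^2/2}$. All the curves of kernels involved have length polynomial in $\ell$. By (3), the normalized difference is $Y(s)+O(\ell^{-0.1})$ uniformly on $J$.

The variable $s$ covers an interval of length $(\sqrt{1-\varepsilon}+o(1))\sqrt\ell$. By (11),

$$-\ln\pi_{2,d}(J)=\big(\theta_*\sqrt{1-\varepsilon}+o(1)\big)\sqrt\ell.$$

*The other exponents.* The following statements hold with probability tending to one. The largest component is $(1+o(1))\ell$, and its partner in the other vector is at most $\ell/2$. Hence

$$\Lambda'\le2\ln\ell+o(1),\qquad\Lambda(p_\varepsilon)\ge2p_\varepsilon\ln\ell-o(\ell).$$

By Markov's inequality and (12), $\Lambda(p_{2\varepsilon})\le2p_{2\varepsilon}\ln\ell+4\varepsilon^2\ell+o(\ell)$. Convexity then gives $\Lambda'(p_\varepsilon)\ge2\ln\ell-8\varepsilon-o(1)$. By Lemma 4,

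$$-\ln\pi_{2,d}\big((0,\ell^{0.9}]\cup(p_\varepsilon,\ell]\big)\le C\sqrt{\varepsilon\ell}+o(\sqrt\ell),$$

with $C$ independent of $\varepsilon$.

Finally, Markov's inequality gives $\|X^{(1)}\|_\ell\le\ell+C\ln\ell$ with probability at least $1/2$. Independently, $\|X^{(2)}\|_\infty$ exceeds this value with probability at least $\ell^{-C'}$. These two events imply $S_1\le S_2$ on $[\ell,\infty)$. Apply (4) and let $\varepsilon\to0$.

**Part b.** We may take $\alpha=1$, so that $|X_i^{(j)}|=1/U_{ij}$. Put $\lambda=|p-\frac12|$.

*The main range.* Let $J=\{p:\ell^{-1+\varepsilon}\le\lambda\le\ell^{-\varepsilon}\}$. We may ignore events whose probability is smaller than every power of $1/\ell$.

Put $m=\ell^6$ and $v_0=m/d$. Condition on the $U_{ij}\le v_0$, and let $Z(p)$ be their contribution to $S_2(p)-S_1(p)$. As in Step 2 of Lemma 3, Theorem 2 provides a white noise, independent of these variables, such that

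$$S_2(p)-S_1(p)=Z(p)+\sqrt{2d}\int_{v_0}^1(v^{-p}-\mu(p))\,dW+O(m+\ell^2v_0^{-p}).\tag{13}$$

Here $\mu(p)=O(1)$ is the mean of $v^{-p}$ on $[v_0,1]$.

Let $\zeta=1+\sup_{\lambda\le\ell^{-\varepsilon}}d^{-p}|Z(p)|$. The terms with $dU_{ij}\le1$ contribute at most $2\int_0^1y^{-3/4}dy$ to $\mathrm E\zeta$. The others form a centered sum with variance $O(\ln m)$, whose derivative in $p$ has variance $O(\ln^3m)$. Hence $\mathrm E\zeta=O(\sqrt{\ln\ell})$.

Set $y=-\ln v\in[0,\ell']$, with $\ell'=\ln(d/m)$. Divide (13) by $\sqrt{d/\lambda}$ if $p<\frac12$, and by $e^{\lambda\ell'}\sqrt{d/\lambda}$ if $p>\frac12$. Up to a centering term of norm $O(\sqrt\lambda)$, the kernels become

$$\sqrt{2\lambda}\,e^{-\lambda y}\qquad\text{and}\qquad\sqrt{2\lambda}\,e^{-\lambda(\ell'-y)}.$$

In each integral, replace the noise beyond the midpoint $\ell'/2$ by a new independent noise on a half-line. This change has norm $O(e^{-\lambda\ell'/2})$. It produces two independent processes $Y^\pm(\ln\lambda)$ with covariance

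$$\frac{2\sqrt{\lambda\lambda'}}{\lambda+\lambda'}=\operatorname{sech}\Big(\tfrac12\ln\frac\lambda{\lambda'}\Big).$$

By (3), the normalized difference equals $Y^\pm(\ln\lambda)+O(\ell^{-\varepsilon/4}+\sqrt\lambda\,\zeta)$ uniformly on $J$. By (11), changing the level by $O(\ell^{-\varepsilon/4})$ changes the relevant costs by $o(1)$.

For a lower bound, restrict to $\zeta\le\ln\ell$. Each of the two processes must persist for a time $(1-2\varepsilon)\ln\ell$, and Theorem 1 applies.

For an upper bound, keep only the exponents with $\lambda\le\ell^{-\varepsilon}\zeta^{-2}$. This shortens each time interval by at most $2\ln\zeta$. By (2) and Theorem 1, the conditional probability is at most $C\ell^{-3(1-2\varepsilon)/8}\zeta^{3/4}$. Since $\mathrm E\zeta^{3/4}=\ell^{o(1)}$, the two bounds give

$$\pi_{2,d}(J)=\ell^{-3(1-2\varepsilon)/8+o(1)}.$$

*The other exponents.* With probability close to one, the $k$th smallest of $N$ uniform variables is within a fixed factor of $k/N$ for all $k$. This follows from the representation of order statistics by sums of exponential variables and the law of large numbers.

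Apply this to both samples to bound $\sum_ia_i^2$ from above. To bound it from below, apply it to the indices with $U_{i1}\le\frac14$ and $U_{i2}\ge\frac12$, of which there are about $d/8$. With probability at least $1/2$, we obtain, uniformly on $[\frac18,3]$,

$$\Lambda(p)=\ln\sum_{k\le d}(d/k)^{2p}+O(1)=\max(1,2p)\,\ell+\ln\min(\ell,1/\lambda)+O(1).$$

Cover $[\frac14,2]\setminus J$ by the interval $\lambda\le1/\ell$ and by $O(\varepsilon\ln\ell)$ intervals on which $\lambda$ varies by a factor at most $1.1$. On the concentric triple of each interval, $\Lambda$ is within $O(1)$ of an affine function. By convexity, each interval contributes $O(1)$ to the sum in Lemma 4. So does $(0,\frac14]$, since $\Lambda'(\frac14)\le8(\Lambda(\frac38)-\Lambda(\frac14))=O(1)$. Thus $\pi_{2,d}((0,2]\setminus J)\ge\ell^{-C\varepsilon}$ for large $d$.

Finally, for a suitable $C$, the event $\|X^{(1)}\|_2\le Cd\le\|X^{(2)}\|_\infty$ has probability bounded away from zero. It implies $S_1\le S_2$ on $[2,\infty)$. Apply (4) and let $\varepsilon\to0$. □

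## 6 About the Choice of $p$

### 6.1 The Contribution of Fractional Norms

Theorem 4 gives the same power of $d$ for $p_*=0$ and $p_*=1$. Consequently, given that all norms with $p\ge1$ select the same NN, the probability that every fractional norm also selects it tends to a positive limit. For these data, the loss of agreement as the dimension grows is due to the large exponents.

Heavy tails behave differently. In Theorem 6b, the exponent $3/8$ comes entirely from the values of $p$ near $\alpha/2$. These are fractional when $\alpha<2$.

### 6.2 Choosing the Candidate Exponents

A feedback scheme should offer norms that give different answers. For two uniform points and fixed exponents $p,q$, the central limit theorem shows that the probability of disagreement tends to $\frac1\pi\arccos\rho$, where $\rho$ is the correlation (1).

Candidates that are equally spaced in $\ln(2p+1)$ therefore disagree equally often with their neighbors in the list. For example, the limit is $1/6$ for the pairs $(1,4)$ and $(4,13)$. It also tends to $1/6$ for the pair $(p,1)$ as $p\to0$. In this sense, the whole fractional range offers as much variety as the range from 1 to 4.

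## 7 Conclusions

This paper has determined how often all $p$-norms select the same nearest neighbor. It has shown that

- for components with an edge index, the probability is asymptotic to a constant times a power of the dimension;
- the power is $d^{-3/16}$ for two uniform points, and its exponent grows as $(\ln n)/2\pi$ with the number of points;
- the fractional norms then affect only the constant; and
- for two points with Gaussian or Pareto components, the decay is slower than any power of the dimension.

The constant $K$ has not been computed, and the results for unbounded components are on the logarithmic scale only. The query has been kept fixed throughout. A random query shared by all points makes their distances dependent, and that case is not covered here.
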